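# CVaR-based formulation of stochastic variational inequalities: an exact criterion for convexity under all random shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Ma and Huang, which minimizes the conditional value-at-risk (CVaR) of the regularized gap function of a stochastic variational inequality. They obtained convexity and bounded level sets for affine mappings with uniformly positive definite matrices and a small regularization parameter. For an arbitrary closed convex set and a continuous, possibly nonlinear mapping with locally square integrable bounds, we give a necessary and sufficient condition for the CVaR to be convex under every square integrable random shift of the mapping. In the affine case the condition involves only lower-tail means of a quadratic form, and it can hold when no realization is monotone. For smooth mappings it makes every stationary point optimal. If the set is bounded and the probability is atomless, it is also necessary for this to hold under all shifts. For affine mappings we characterize the boundedness of level sets when the set is a polyhedron or a cone, or the CVaR is convex, and we prove convergence of smoothed Monte Carlo approximations under the strict form of the condition. A migration equilibrium problem illustrates the results.

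*Mathematics subject classification:* 90C33, 90C15.

*Keywords and phrases:* Stochastic variational inequality, conditional value-at-risk, regularized gap function, convexity, level set, stationary point.

## 1. Introduction

Let $S\subset\mathbb R^n$ be a closed convex set with more than one point, $(\Omega,\mathscr F,P)$ a probability space, and $f:\mathbb R^n\times\Omega\to\mathbb R^n$ a mapping. Let $Q$ belong to the space $\mathcal L^2$ of square integrable random vectors in $\mathbb R^n$. The stochastic variational inequality problem (SVIP) with shift $Q$ asks for $x\in S$ such that

$$(y-x)^T(f(x,\omega)+Q(\omega))\ge0,\qquad\forall y\in S,\quad\text{a.s.}\tag{1}$$

By the *affine case* we mean $f(x,\omega)=M(\omega)x$, so that $Q$ is the constant term.

Problem (1) seldom has a solution, and one minimizes a measure of its violation instead. A standard measure is the regularized gap function of Fukushima [8],

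$$g^q(x,\omega)=\max_{y\in S}\Big\{(x-y)^T(f(x,\omega)+q)-\frac a2\|x-y\|^2\Big\},\qquad a>0.\tag{2}$$

We write $g^Q(x)$ for the random variable $g^{Q(\omega)}(x,\omega)$.

Chen and Fukushima [2] introduced expected residual minimization for complementarity problems, and Luo and Lin [13] applied it to (2). Chen and Lin [3] minimized the CVaR of the D-gap function. In 2013, Ma and Huang [14] proposed the problem

$$\min_{(x,u)\in S\times\mathbb R}\ \Theta_Q(x,u)=u+\beta^{-1}\mathbb E[g^Q(x)-u]_+,\tag{3}$$

where $\alpha\in(0,1)$ and $\beta=1-\alpha$. By [16], it amounts to minimizing over $S$ the function

$$\Phi_Q(x)=\min_u\Theta_Q(x,u)=\mathrm{CVaR}_\alpha(g^Q(x)).$$

Their main result [14, Theorem 1] concerns the affine case. It states that (3) is convex, whatever $Q$ is, if

$$a\le\operatorname*{ess\,inf}\lambda_{\min}(M+M^T),\tag{4}$$

and that the level sets are bounded if the inequality is strict.

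Uniform positive definiteness also underlies the convexity results of Agdeppa, Yamashita and Fukushima [1] for expected residuals and of Hori, Yamakawa and Yamashita [10] for a distributionally robust model. Chen, Wets and Zhang [4] need only a positive semidefinite mean matrix, but they treat the expectation of a different residual. For expected residuals of linear complementarity problems, Fang, Chen and Fukushima [7] characterized nonempty bounded solution sets by a stochastic $R_0$ property.

We determine exactly how far (4) can be weakened among conditions that, like (4), do not involve $Q$. Under the moment assumption (5) below, our results are as follows.

- For continuous $f$ and arbitrary $S$, Theorem 1 gives necessary and sufficient conditions for all $\Phi_Q$ to be convex, and for all $\Theta_Q$ to be convex. In the affine case, if $S$ contains no line, the first condition reads
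$$a\le a^*:=\min_{v\in\operatorname{span}(S-S),\ \|v\|=1}\ \frac1\beta\int_0^\beta\mathrm{VaR}_s\big(v^T(M+M^T)v\big)\,ds,$$
where $\mathrm{VaR}_s$ is the $s$-quantile. Thus a tail mean replaces the worst case in (4).
- In the affine case, Theorem 2 characterizes quadratic growth of $\Phi_Q$ for arbitrary $S$. It also characterizes bounded level sets when $S$ is a polyhedron or a cone, or $\Phi_Q$ is convex.
- For smooth $f$, the criterion for convexity of all $\Phi_Q$ excludes nonoptimal stationary points of (3), even if $\Theta_Q$ is not convex. Theorem 3 proves this, and a converse for atomless $P$ when $S$ is bounded, or when $f$ is affine and satisfies a positivity condition along recession directions.

Section 2 deals with convexity and level sets. Section 3 treats stationary points and Monte Carlo approximation, and Section 4 returns to the migration problem of [14].

## 2. Convexity and level sets of the objective function

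Throughout, $f$ is continuous in $x$, measurable in $\omega$, and

$$\mathbb E\sup_{\|x\|\le r}\|f(x,\omega)\|^2<\infty\qquad\text{for all }r>0.\tag{5}$$

In the affine case this means $\mathbb E\|M\|^2<\infty$, as in [14, Section 3]. We usually omit $\omega$. Completing the square gives

$$g^q(x)=\frac1{2a}\|F\|^2-\frac a2\operatorname{dist}(x-F/a,S)^2,\qquad F=f(x)+q.\tag{6}$$

So $g^q(x)$ is continuous in $(x,q)$ and measurable in $\omega$, and $0\le g^q(x)\le\|F\|^2/(2a)$ on $S$. By dominated convergence, $\Theta_Q$ and $\Phi_Q$ are finite and continuous.

Write $\rho=\mathrm{CVaR}_\alpha$. For integrable $X$ we have (see [17, Chapter 6])

$$\rho(X)=\frac1\beta\int_\alpha^1\mathrm{VaR}_s(X)\,ds=\max_{\zeta\in\mathcal Z}\mathbb E[\zeta X],\qquad\mathcal Z=\{\zeta:0\le\zeta\le\beta^{-1},\ \mathbb E\zeta=1\}.\tag{7}$$

The supremum over $\mathcal Z$ also defines $\rho(X)$ when $X$ has values in $(-\infty,+\infty]$ and an integrable minorant. This extension is continuous along increasing sequences. For integrable $X$, $\zeta\in\mathcal Z$ and $u\in\mathbb R$,

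$$u+\beta^{-1}\mathbb E[X-u]_+-\mathbb E[\zeta X]=\mathbb E\big[(\beta^{-1}-\zeta)[X-u]_+\big]+\mathbb E\big[\zeta[u-X]_+\big]\ge0.\tag{8}$$

Let $K$ be the recession cone of $S$, and put $L=K\cap(-K)$ and $V=\operatorname{span}(S-S)$. Let $\Pi$ be the orthogonal projector onto $L$, and $\bar x=x-\Pi x$. The support function and the normal cone of $S$ are denoted by $\sigma_S$ and $\mathcal N_S$.

A pair $(x,v)$ is *admissible* if $x\pm v\in\operatorname{ri}S$. For such a pair we put $x_j=x+jv$ for $j=-1,0,1$, and

$$\Delta\phi=\phi(x_1)+\phi(x_{-1})-2\phi(x_0).$$

A continuous function $\phi$ is convex on $S$ exactly when $\Delta\phi\ge0$ for all admissible pairs. Define

$$\psi(x)=\bar x^Tf(x)-\frac a2\|\bar x\|^2+\frac1{2a}\|\Pi f(x)\|^2,\qquad D(x,v)=\sigma_S(\Delta f)-\Delta\psi.$$

The random variable $D=D(x,v)$ may take the value $+\infty$. It has the integrable minorant $y^T\Delta f-\Delta\psi$ for any $y\in S$.

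The next lemma shows that $D$ is the worst failure of convexity in a single scenario, and that it can be approached while the loss is made arbitrarily large.

**Lemma 1.** *Let $(x,v)$ be admissible.*

(i) *For all $q$ and $\omega$, $-\Delta g^q\le D$.*

(ii) *Let $R\in\mathbb R$, and let $Z$ be a real random variable with $Z<D$ on an event $A$. There is a measurable $q:A\to\mathbb R^n$ such that, on $A$,*
$$-\Delta g^q>Z\qquad\text{and}\qquad g^q(x_j)>R,\quad j=-1,0,1.$$

*Proof.* (i) The set $C=S\cap L^\perp$ is closed and convex, contains no line, and satisfies $S=C+L$. Maximizing first over $L$ in (2), we get $g^q(x)=\max_{z\in C}h^q(x,z)$, where

$$h^q(x,z)=\frac1{2a}\|\Pi(f(x)+q)\|^2+(\bar x-z)^T(f(x)+q)-\frac a2\|\bar x-z\|^2.$$

Up to an affine function of $x$, this equals $\psi(x)-(z-\Pi q/a)^Tf(x)$. Since $z-\Pi q/a\in S$,

$$-\Delta h^q(\cdot,z)=(z-\Pi q/a)^T\Delta f-\Delta\psi\le D.\tag{9}$$

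If $z$ is the maximizer at $x$, then $\Delta g^q\ge\Delta h^q(\cdot,z)$, and (i) follows.

(ii) Fix $\omega\in A$. We first show that a suitable $q$ exists.

Suppose that $d^T\Delta f>0$ for some $d\in K$. Take $q=-atd$ with $t\to\infty$. Since $x_j+td\in S$, the distance in (6) is at most $\|f(x_j)\|/a$, and so

$$g^q(x_j)=\frac a2t^2\|d\|^2-t\,d^Tf(x_j)+O(1).$$

Hence both $g^q(x_j)$ and $-\Delta g^q$ tend to $+\infty$.

Suppose instead that $d^T\Delta f\le0$ for all $d\in K$. Then $\Pi\Delta f=0$. The set $C$ is the sum of its recession cone and the convex hull of its extreme points, and the exposed points are dense in the extreme points [15, Theorems 18.5 and 18.6]. Hence some exposed point $y$ of $C$ satisfies $y^T\Delta f-\Delta\psi>Z$.

Choose $p\in L^\perp$ such that $y$ is the unique minimizer of $p^Tz$ over $C$. Choose $l\in L$, with $l\ne0$ if $L\ne\{0\}$. For $q=t(p+l)$,

$$g^q(x_j)-h^q(x_j,y)=\max_{z\in C}\{h^0(x_j,z)-h^0(x_j,y)-t\,p^T(z-y)\}\ge0.$$

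The maximizer $z_t$ satisfies $h^0(x_j,z_t)\ge h^0(x_j,y)$, so it stays bounded as $t\to\infty$. Then $p^T(z_t-y)=O(1/t)$, whence $z_t\to y$ and the maximum tends to $0$. By (9),

$$-\Delta g^q\to y^T\Delta f-\Delta\psi>Z.$$

If $L\ne\{0\}$, then $g^q(x_j)\ge h^q(x_j,\bar x_j)=\|\Pi f(x_j)+tl\|^2/(2a)\to\infty$. If $L=\{0\}$, then $y$ is an extreme point of $S$ and so differs from $x_j\in\operatorname{ri}S$. Thus $p^T(x_j-y)>0$, and again $g^q(x_j)\to\infty$.

For each $\omega\in A$ the suitable vectors $q$ therefore form a nonempty open set. Selecting the first suitable vector in a fixed enumeration of $\mathbb Q^n$ gives a measurable choice. □

**Theorem 1.** (i) *For every admissible pair,*

$$\sup_{Q\in\mathcal L^2}(-\Delta\Phi_Q)=\rho(D(x,v)).\tag{10}$$

*Consequently, $\Phi_Q$ is convex on $S$ for every $Q\in\mathcal L^2$ if and only if*

$$\rho(D(x,v))\le0\quad\text{for all admissible }(x,v).\tag{C}$$

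*More generally, for $\gamma\ge0$, all the functions $\Phi_Q-\frac\gamma2\|\cdot\|^2$ are convex on $S$ if and only if $\rho(D(x,v))\le-\gamma\|v\|^2$ for all admissible pairs.*

(ii) *The function $\Theta_Q$ is convex on $S\times\mathbb R$ for every $Q\in\mathcal L^2$ if and only if $D(x,v)\le0$ a.s. for each admissible pair.*

*Proof.* (i) It suffices to prove (10). If $\zeta$ attains the maximum in (7) for $g^Q(x)$, then Lemma 1(i) gives

$$-\Delta\Phi_Q\le\mathbb E[\zeta(-\Delta g^Q)]\le\rho(D).$$

For the reverse inequality we construct a shift that moves the least convex scenarios into the upper tail of the loss at all three points $x_j$. Let $Z=\min\{D,m\}-1/m$ with $m\in\mathbb N$. Then $Z$ is integrable and $Z<D$. Since $\mathcal Z$ is convex and weak\* compact in $L^\infty$, it has an extreme point $\zeta$ with $\mathbb E[\zeta Z]=\rho(Z)$. Put

$$A=\{\zeta=\beta^{-1}\},\qquad B=\{0<\zeta<\beta^{-1}\}.$$

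The event $B$ is null or an atom. Otherwise it would contain disjoint events $B_1,B_2$ of positive probability on which $\zeta$ is bounded away from $0$ and $\beta^{-1}$. Then $\zeta\pm t\big(1_{B_1}/P(B_1)-1_{B_2}/P(B_2)\big)\in\mathcal Z$ for small $t>0$, contradicting extremality.

Given $\varepsilon>0$, choose $R>0$ with

$$\mathbb E[g^0(x_j)-R]_+\le\varepsilon,\qquad j=-1,0,1.\tag{11}$$

If $B$ is null, discard it and put $u_j=R$. If $B$ is an atom, define $Q$ on $B$ by Lemma 1(ii) with level $R$. Random variables are a.s. constant on an atom, and we let $u_j>R$ be the value of $g^Q(x_j)$ on $B$.

Next apply Lemma 1(ii) on $A$ with level $R'=\max_ju_j$ to obtain $q$. Put $A_r=A\cap\{\|q\|\le r\}$. Set $Q=q$ on $A_r$ and $Q=0$ outside $A_r\cup B$. Then $Q$ is essentially bounded.

We use (8) with $X=g^Q(x_j)$ and $u=u_j$. The first integrand on the right vanishes on $A\cup B$, and the second vanishes outside $A\setminus A_r$. Therefore

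$$0\le\Phi_Q(x_j)-\mathbb E[\zeta g^Q(x_j)]\le\beta^{-1}\big(\varepsilon+R'P(A\setminus A_r)\big).$$

Since $-\Delta g^Q>Z$ on $A_r\cup B$, it follows that

$$-\Delta\Phi_Q\ge\rho(Z)-\frac{2\varepsilon}\beta-\frac1\beta\,\mathbb E\big[1_{A\setminus A_r}(|Z|+|\Delta g^0|+2R')\big].$$

Letting $r\to\infty$, then $\varepsilon\to0$, and then $m\to\infty$ proves (10).

(ii) Suppose $D\le0$ a.s. for each admissible pair. Since $[\cdot]_+$ is convex and nondecreasing, Lemma 1(i) shows that $\Theta_Q$ is midpoint convex on $\operatorname{ri}S\times\mathbb R$. By continuity it is convex on $S\times\mathbb R$.

Conversely, suppose that $A=\{D>\delta\}$ has positive probability for some pair and some $\delta>0$. Take $0<\varepsilon<\delta P(A)/4$ and $R$ as in (11). Let $q$ be given by Lemma 1(ii) with $Z=\delta$, and choose $r$ with $P(A_r)\ge P(A)/2$. For $Q=q1_{A_r}$ we obtain

$$\beta\,\Delta\Theta_Q(\cdot,R)\le-\delta P(A_r)+2\varepsilon<0.$$

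So $\Theta_Q$ is not convex. □

**Corollary 1.** *In the affine case, put*

$$H(v)=v^T(M+M^T)v-a\|v\|^2+a^{-1}\|\Pi(M-aI)v\|^2,\qquad\gamma^*=-\max_{v\in V,\ \|v\|=1}\rho(-H(v)).$$

*All $\Phi_Q$ are convex on $S$ if and only if $\gamma^*\ge0$, and then $\gamma^*$ is their largest common modulus of convexity. If $S$ contains no line, then $\gamma^*=a^*-a$. All $\Theta_Q$ are convex if and only if, almost surely, $H\ge0$ on $V$.*

*Proof.* Here $\Delta f=0$ and

$$\Delta\psi=2\bar v^TMv-a\|\bar v\|^2+a^{-1}\|\Pi Mv\|^2=H(v).$$

The form $H$ is homogeneous, and a positive multiple of each $v\in V$ occurs in an admissible pair. Now apply Theorem 1 and (7), using a countable dense subset of $V$ for the last assertion. □

**Remark 1.** Condition (4) gives $H\ge0$ a.s., so Corollary 1 recovers the convexity of (3) proved in [14]. Theorem 1 is also explicit for nonlinear complementarity problems. If $S=\mathbb R^n_+$, then $\sigma_S(\Delta f)$ is $0$ when $\Delta f\le0$ and $+\infty$ otherwise. Thus (C) holds exactly when each component of $f$ is a.s. concave on $S$ and $\mathbb E[\zeta\,x^Tf(x)]-\frac a2\|x\|^2$ is convex on $S$ for every $\zeta\in\mathcal Z$.

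Deterministic conditions of this kind are known to be sufficient for convexity of gap functions [9, 12]. The sufficiency part of Theorem 1 combines that argument with the standard representation (7). The main new point is the equality in (10).

The following example satisfies (C), although no realization of the mapping is monotone.

**Example 1.** Let $S=\mathbb R^n_+$ with $n\beta>2$. Let $M=I-2e_ie_i^T$, where $e_i$ is a uniformly chosen coordinate vector. Every realization has the eigenvalue $-1$, so (4) fails for all $a>0$. For a unit vector $v$,

$$v^T(M+M^T)v=2-4v_i^2,\qquad\rho(v_i^2)\le\beta^{-1}\mathbb E v_i^2=\frac1{n\beta},$$

with equality at $v=e_1$. Hence all $\Phi_Q$ are convex exactly when $0<a\le2-4/(n\beta)$.

We turn to level sets in the affine case, and consider two conditions.

**(R)** There is no $d\in K\setminus\{0\}$ such that $-Md\in\mathcal N_K(d)$ a.s.

**(N)** There are no $x\in S$ and $d\in K\setminus\{0\}$ such that $-Md\in\mathcal N_S(x+d)$ a.s.

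For $S=\mathbb R^n_+$, condition (R) is the stochastic $R_0$ property of [7]. For deterministic $M$ it is the notion of an $R_0$ pair in [6]. The normalization argument in part (ii) below is the usual one for such conditions.

**Theorem 2.** *In the affine case, let $Q\in\mathcal L^2$.*

(i) *Whether all level sets of $\Theta_Q$ in $S\times\mathbb R$ are bounded does not depend on $a$, $\alpha$ or $Q$.*

(ii) *Condition* (R) *holds if and only if there are $c,c'>0$ with $\Phi_Q(x)\ge c\|x\|^2-c'$ on $S$. In that case all level sets of $\Theta_Q$ are bounded.*

(iii) *If all level sets of $\Theta_Q$ are bounded, then* (N) *holds. The converse is true if $S$ is a polyhedron, or $S$ is a cone, or $\Phi_Q$ is convex on $S$.*

*Proof.* Since $g^Q\ge0$ on $S$, we have

$$\mathbb Eg^Q(x)\le\Phi_Q(x)\le\beta^{-1}\mathbb Eg^Q(x),\qquad\Theta_Q(x,u)\ge\max\{\Phi_Q(x),\,u,\,-\alpha u/\beta\}.\tag{12}$$

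So all level sets are bounded exactly when $\mathbb Eg^Q(x)\to\infty$ as $\|x\|\to\infty$ in $S$.

(i) Indicate the parameter by a subscript. For $b\ge a$, replacing $y$ by $x+(a/b)(y-x)$ in (2) gives $(a/b)g_a^q\le g_b^q\le g_a^q$ on $S$. Young's inequality gives

$$g_a^{q'}\le g_{a/2}^q+a^{-1}\|q'-q\|^2\le2g_a^q+a^{-1}\|q'-q\|^2.$$

These inequalities and (12) prove (i).

(ii) Suppose the growth bound fails. Then there are $x^k\in S$ with $t_k=\|x^k\|\to\infty$, $x^k/t_k\to d\in K\setminus\{0\}$ and $\mathbb Eg^Q(x^k)/t_k^2\to0$. By Fatou's lemma, $\liminf_k g^Q(x^k)/t_k^2=0$ a.s. Taking $y=x^1+t_ke$ in (2), we get, almost surely,

$$(d-e)^TMd\le\frac a2\|d-e\|^2\qquad\forall e\in K.$$

Replace $e$ by $d+s(e-d)$, divide by $s$, and let $s\downarrow0$. This gives $-Md\in\mathcal N_K(d)$ a.s., so (R) fails.

Conversely, let $d$ violate (R) and fix $x\in S$. The maximizer $y_t$ in (2) at $x+td$ is $O(t)$, and every cluster point of $y_t/t$ lies in $K$. Hence, almost surely,

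$$\limsup_{t\to\infty}t^{-2}g^Q(x+td)\le\sup_{e\in K}(d-e)^TMd=0.$$

By (6), dominated convergence and (12), $\Phi_Q(x+td)=o(t^2)$.

(iii) Let $x,d$ violate (N). Then, almost surely, $(x+d-y)^TMd\le0$ for all $y\in S$, and in particular $d^TMd\le0$. So $(x+td-y)^TMd\le0$ for $t\ge1$, and

$$g^Q(x+td)\le\|Mx+Q\|^2/(2a).$$

Thus some level set is unbounded.

For the converse, assume that some level set is unbounded. We show that (N) fails in each of the three cases.

If $S$ is a cone, then $S=K$. By (ii) some $d$ violates (R), and it violates (N) with $x=0$.

If $\Phi_Q$ is convex, it is bounded on some ray $\{x+td:t\ge0\}\subset S$. For $y\in S$ and $t\ge1$, testing (2) with $y+(t-1)d$ gives

$$g^Q(x+td)\ge(x+d-y)^T(Mx+Q+tMd)-\frac a2\|x+d-y\|^2.$$

By Fatou's lemma the left side has a finite lower limit a.s. as $t\to\infty$ through the integers. Hence $-Md\in\mathcal N_S(x+d)$ a.s.

Finally, let $S=\{x:c_i^Tx\le b_i,\ i=1,\dots,m\}$. Take $x^k\in S$ with $\|x^k\|\to\infty$, $x^k/\|x^k\|\to d$ and $\mathbb Eg^Q(x^k)$ bounded. Along a subsequence, the slacks $b_i-c_i^Tx^k$ tend to zero for $i$ in some set $\mathcal I$ and are bounded away from zero for the other indices. Then $c_i^Td=0$ for $i\in\mathcal I$. An affine image of a polyhedron is closed, so some $x\in S$ satisfies $c_i^Tx=b_i$ for all $i\in\mathcal I$.

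Let $y\in S$ and $w=y-x-d$. Since $c_i^Tw\le0$ for $i\in\mathcal I$, there is $\varepsilon>0$ with $x^k+\varepsilon w\in S$ for all large $k$. Thus

$$g^Q(x^k)\ge-\varepsilon w^T(Mx^k+Q)-\frac a2\varepsilon^2\|w\|^2.$$

On the almost sure event where $\liminf_kg^Q(x^k)<\infty$, division by $\|x^k\|$ gives $w^TMd\ge0$ for every such $w$. This says that $-Md\in\mathcal N_S(x+d)$ a.s. □

**Remark 2.** The relation $-Md\in\mathcal N_K(d)$ implies $d^TMd=0$. So (R) holds whenever $P(d^TMd\ne0)>0$ for each $d\in K\setminus\{0\}$, and the level sets are then bounded for every $a>0$. This includes the level set statement of [14].

Outside the three cases in (iii), a gap remains between (R) and (N). The next example shows that no condition involving only $S$ and the restriction of $M$ to $K$ can close it.

**Example 2.** Let $S=\{(s,t):t\ge s^2\}$, $Q=0$ and $M_c(s,t)=(2t,-cs)$ for $c\in\{0,1\}$. The two matrices agree on $K=\{0\}\times\mathbb R_+$. Both satisfy (N) and violate (R). For $c=1$, every point $(-r,r^2)$ with $r>0$ solves (1), so a level set is unbounded. For $c=0$, test (2) at $(s,t)\in S$ with $(s-\delta,t+1)\in S$, where $\delta=\sqrt{t+1}-\sqrt t$. This gives $g^0(s,t)\ge2t\delta-a\to\infty$, so all level sets are bounded.

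## 3. Stationary points and convergence of approximate solutions

In this section $f$ is *smooth*, meaning that it is continuously differentiable in $x$ and its Jacobian $J$ also satisfies (5). This covers the affine case. By [8],

$$\nabla g^q(x)=F+(J(x)^T-aI)(x-y),\qquad F=f(x)+q,\quad y=\operatorname{Proj}_S(x-F/a).\tag{13}$$

For $Q\in\mathcal L^2$, the gradient $\nabla g^Q$ has an integrable bound on each bounded set.

**Definition 1.** As in [14], a point $(x,u)\in S\times\mathbb R$ is *stationary* for (3) if $0\in\partial\Theta_Q(x,u)+\mathcal N_{S\times\mathbb R}(x,u)$, where $\partial$ is the Clarke generalized gradient.

**Lemma 2.** *A point $(x,u)\in S\times\mathbb R$ is stationary if and only if some $\zeta\in\mathcal Z$ satisfies*

$$\Theta_Q(x,u)=\mathbb E[\zeta g^Q(x)],\qquad-\mathbb E[\zeta\nabla g^Q(x)]\in\mathcal N_S(x).\tag{14}$$

*Proof.* For integrands with an integrable local Lipschitz constant, the generalized gradient of the integral is contained in the integral of the generalized gradients [5, Theorem 2.7.2]. With the chain rule, this shows that each element of $\partial\Theta_Q(x,u)$ has the form $(\mathbb E[\zeta\nabla g^Q(x)],1-\mathbb E\zeta)$, where $\beta\zeta$ is a.s. a subgradient of $[\cdot]_+$ at $g^Q(x)-u$. Stationarity and (8) now give (14).

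Conversely, by (8) and (14), the smooth function $(z,s)\mapsto\mathbb E[\zeta g^Q(z)]$ minorizes $\Theta_Q$ and touches it at $(x,u)$. Its gradient there belongs to $\partial\Theta_Q(x,u)$. □

**Theorem 3.** *Let $f$ be smooth.*

(i) *If* (C) *holds, then for every $Q\in\mathcal L^2$ every stationary point of* (3) *is a global minimizer.*

(ii) *Let $P$ be atomless. Suppose that $S$ is bounded, or that $f(x)=Mx$ with $P(d^TMd>0)>0$ for every $d\in K\setminus\{0\}$. If* (C) *fails, then for some $Q\in\mathcal L^2$ problem* (3) *has a stationary point that is not a global minimizer.*

*Proof.* (i) Take $\zeta$ as in (14) and put $\phi(z)=\mathbb E[\zeta g^Q(z)]$. By Lemma 1(i), $-\Delta\phi\le\mathbb E[\zeta D]\le0$ for all admissible pairs. So $\phi$ is convex on $S$, and $x$ minimizes it. By (8), $\Theta_Q(z,s)\ge\phi(z)\ge\phi(x)=\Theta_Q(x,u)$ on $S\times\mathbb R$.

(ii) By Theorem 1 there are an admissible pair $(x,v)$ and $Q_0\in\mathcal L^2$ with $\Delta\Phi_{Q_0}<0$. We alter $Q_0$ on a small event so that this inequality persists and $x$ becomes stationary.

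*Step 1: small alterations preserve the inequality.* There is an integrable $W$ with $|\Delta g^q|\le W$ for all $q$. If $S$ has finite diameter $\delta$, this follows from

$$|g^q(z)-q^Tz-\sigma_S(-q)|\le\delta\|f(z)\|+a\delta^2/2,\qquad z\in S.$$

In the affine case it follows from (13), since $\nabla g^q$ has a Lipschitz constant $O(1+\|M\|^2)$ independent of $q$.

Let $T$ be an event with $P(T)<\beta$. For integrable $X\ge0$,

$$\Big(1-\frac{P(T)}\beta\Big)\rho(X1_{T^c})\le\rho(X)-\frac1\beta\mathbb E[X1_T]\le\rho(X1_{T^c}).\tag{15}$$

The right inequality is immediate from (7). For the left one, let $\zeta$ be optimal for $X1_{T^c}$. The variable $\beta^{-1}1_T+(1-P(T)/\beta)\zeta1_{T^c}$ has values in $[0,\beta^{-1}]$ and mean at most one, so it is dominated by an element of $\mathcal Z$.

Apply (15) to $X=g^Q(x_j)$, where $Q\in\mathcal L^2$ equals $Q_0$ outside $T$. As $P(T)\to0$, we have $\rho(X1_{T^c})\to\Phi_{Q_0}(x_j)$ and $|\mathbb E[1_T\Delta g^Q]|\le\mathbb E[1_TW]\to0$, uniformly in $Q$. Hence there is $\varepsilon_0\in(0,\beta)$ such that $\Delta\Phi_Q<0$ for all such $Q$ whenever $P(T)\le\varepsilon_0$. In particular, $x$ does not minimize $\Phi_Q$.

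*Step 2: choice of the event and the weights.* Fix $T$ with $0<P(T)\le\varepsilon_0$. If $S$ is unbounded, we also require

$$P(T\cap\{d^TMd>0\})>0\qquad\forall d\in K\setminus\{0\}.$$

This is possible. For each unit $d\in K$, some event $\{d^TMd>1/m,\ \|M\|\le m\}$ has positive probability, and on it $e^TMe>0$ for all $e$ in a fixed neighborhood of $d$. Finitely many such neighborhoods cover the unit vectors of $K$. Since $P$ is atomless, we may take for $T$ a union of small pieces, of positive probability, of the corresponding events.

Since $0<\beta-P(T)<P(T^c)$, there is $u\in\mathbb R$ with

$$P(T^c\cap\{g^{Q_0}(x)>u\})\le\beta-P(T)\le P(T^c\cap\{g^{Q_0}(x)\ge u\}).$$

So some $\zeta\in\mathcal Z$ equals $\beta^{-1}$ on $T\cup\{g^{Q_0}(x)>u\}$ and $0$ on $T^c\cap\{g^{Q_0}(x)<u\}$. Put

$$\mathcal Q=\{Q\in\mathcal L^2:Q=Q_0\text{ on }T^c,\ g^Q(x)\ge u\text{ on }T\},\qquad\Gamma=\{\operatorname{Proj}_V\mathbb E[\zeta\nabla g^Q(x)]:Q\in\mathcal Q\}.$$

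By (8), every $Q\in\mathcal Q$ satisfies the first relation in (14). Since $\mathcal N_S(x)=V^\perp$, it remains to show that $0\in\Gamma$.

*Step 3: $\Gamma=V$.* For $q=tv-f(x)$ we have $g^q(x)\ge(t-a/2)\|v\|^2$, and $v\ne0$. So $\mathcal Q$ contains some $Q_1$. If $Q',Q''\in\mathcal Q$, then $Q'1_A+Q''1_{A^c}\in\mathcal Q$ for every event $A$. By Lyapunov's theorem, the atomless vector measure

$$A\mapsto\mathbb E\big[1_A\zeta\big(\nabla g^{Q'}(x)-\nabla g^{Q''}(x)\big)\big]$$

has convex range, and hence $\Gamma$ is convex. By separation, it suffices to show that $\sup_{z\in\Gamma}w^Tz=\infty$ for each $w\in V\setminus\{0\}$.

Given $y\in S$ and $\nu\in\mathcal N_S(y)$, the shift $q=a(x-y)-\nu-f(x)$ makes $y$ the projection in (13). For this shift,

$$g^q(x)=\frac a2\|x-y\|^2+\nu^T(y-x),\qquad\nabla g^q(x)=J(x)^T(x-y)-\nu.\tag{16}$$

If $-w\notin K$, choose $s>0$ with $x-sw\notin S$. Put $y=\operatorname{Proj}_S(x-sw)$ and $\nu=x-sw-y$, a nonzero vector of $V\cap\mathcal N_S(y)$. Since $x\in\operatorname{ri}S$, we have $\nu^T(y-x)>0$, and so $-s\,w^T\nu=\|\nu\|^2+\nu^T(y-x)>0$. Define $Q$ on $T$ by the pair $(y,t\nu)$.

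If $-w\in K$, we are in the affine case. Define $Q$ on $T\cap\{w^TMw>0\}$ by the pair $(x-tw,0)$, and put $Q=Q_1$ elsewhere.

In both cases (16) shows that $Q\in\mathcal Q$ for large $t$ and that $w^T\mathbb E[\zeta\nabla g^Q(x)]\to\infty$ as $t\to\infty$. □

**Remark 3.** For a deterministic mapping with positive definite Jacobian, stationary points of the regularized gap function on $S$ solve the variational inequality for every $a>0$ [8]. Theorem 3 shows that randomness in the constant term alone destroys the corresponding property of (3). For $M=I$, $S=\mathbb R^n_+$ and atomless $P$, nonoptimal stationary points occur for some $Q$ exactly when $a>2$.

We next consider the approximation used in [14]. Let $[t]_\mu=(t+\mu)^2/(4\mu)$ for $|t|\le\mu$, and $[t]_\mu=[t]_+$ otherwise. This function is convex and continuously differentiable, with $0\le[t]'_\mu\le1$ and $0\le[t]_\mu-[t]_+\le\mu/4$. Given independent samples $\omega_1,\omega_2,\dots$ from $P$, put $g_i(x)=g^{Q(\omega_i)}(x,\omega_i)$. For $N_k\uparrow\infty$ and $\mu_k\downarrow0$, the approximate problem is

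$$\min_{(x,u)\in S\times\mathbb R}\ \Theta_k(x,u)=u+\frac1{\beta N_k}\sum_{i=1}^{N_k}[g_i(x)-u]_{\mu_k}.\tag{17}$$

Ma and Huang proved that accumulation points of stationary points of (17) are stationary for (3). The strict form of (C) gives a stronger conclusion, without requiring (17) to be convex.

**Theorem 4.** *In the affine case, let $Q\in\mathcal L^2$ and $\gamma^*>0$, and let $x^*$ be the unique minimizer of $\Phi_Q$ on $S$. With probability one, for all large $k$, problem* (17) *has a solution, all its stationary points are global minimizers, and they have the same first component $x^k$. Moreover, $x^k\to x^*$ with probability one.*

*Proof.* Let $\rho_k$, $\gamma_k$ and $\Phi_k$ be the counterparts of $\rho$, $\gamma^*$ and $\Phi_Q$ for the empirical measure. For integrable $X$, the empirical quantile functions converge in $L^1(0,1)$ with probability one, so $\rho_k(X)\to\rho(X)$ by (7). Also, $|\rho_k(X)-\rho_k(Y)|$ is at most $\beta^{-1}$ times the sample mean of $|X-Y|$.

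The functions $H$ and $g^Q$ have integrable Lipschitz constants on bounded sets. Convergence on a countable dense set and the strong law of large numbers therefore give, with probability one, $\gamma_k\to\gamma^*$ and $\Phi_k\to\Phi_Q$ uniformly on bounded subsets of $S$.

Let $k$ be so large that $\gamma_k\ge\gamma^*/2$. By Corollary 1, $\Phi_k$ is strongly convex on $S$. The empirical version of (12) then shows that (17) has a solution.

Let $(x,u)$ be stationary for (17), and put $\zeta_i=\beta^{-1}[g_i(x)-u]'_{\mu_k}\in[0,\beta^{-1}]$. Stationarity says that the $\zeta_i$ have mean one and that $x$ is stationary on $S$ for $\phi=N_k^{-1}\sum_i\zeta_ig_i$. By Lemma 1(i), $\phi$ is strongly convex on $S$ with modulus $\gamma_k$. The tangent inequality for $[\cdot]_{\mu_k}$ gives, on $S\times\mathbb R$,

$$\Theta_k(z,s)-\Theta_k(x,u)\ge\phi(z)-\phi(x)\ge\frac{\gamma^*}4\|z-x\|^2.$$

So $(x,u)$ is optimal and $x=x^k$ is unique. Taking $z=x^*$ and minimizing over $s$, we get

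$$\frac{\gamma^*}4\|x^k-x^*\|^2\le\Phi_k(x^*)-\Phi_k(x^k)+\frac{\mu_k}{4\beta}.$$

Since $\Phi_k\ge0$, the sequence $\{x^k\}$ is bounded. Uniform convergence and the optimality of $x^*$ show that the upper limit of the right side is at most zero. □

## 4. An application

Consider the migration equilibrium problem of [14, Example 2], with two classes and two locations. The populations $p=(p_1^1,p_1^2,p_2^1,p_2^2)^T$ range over

$$S=\{p\ge0:\ p_1^1+p_2^1=2,\ \ p_1^2+p_2^2=8\}.$$

The negative utilities are $Mp+Q$, where

$$M=\begin{pmatrix}1&0&0&0\\0.5&1+\eta&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$

We allow any square integrable congestion term $\eta$ and any random baseline $Q\in\mathcal L^2$.

The set $S$ is compact, and $V$ consists of the vectors $v=(s,t,-s,-t)^T$. For these,

$$v^T(M+M^T)v=4s^2+st+(4+2\eta)t^2,\qquad\|v\|^2=2(s^2+t^2).$$

Let $m=-\rho(-\eta)$ be the mean of the lower $\beta$-tail of $\eta$. By Corollary 1, the CVaR objective is convex for every baseline exactly when

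$$a\le a^*=\lambda_{\min}\begin{pmatrix}2&1/4\\1/4&2+m\end{pmatrix}=2+\frac12\Big(m-\sqrt{m^2+\tfrac14}\Big).$$

**Example 3.** Let $\xi$ be standard normal. For the choice $\eta=e^\xi$ of [14], condition (4) allows $a\le3/2$. Here $m>0$, so $a^*>7/4$ at every confidence level.

Now let $\eta=\xi/2$, so that the second class is occasionally attracted by its own presence at the first location. The right side of (4) is then $-\infty$. For $\alpha=0.95$, however, $m\approx-1.031$ and $a^*\approx0.911$.

In both cases, if $0<a<a^*$, Theorem 4 shows that the population vectors of stationary points of (17) converge with probability one to the unique CVaR-optimal pattern. If $a>a^*$, Theorem 3 provides a baseline for which (3) has a nonoptimal stationary point.
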